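# Balanced repeated replication for sample quantiles under arbitrary numbering of the sampled units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced repeated replication plan can be applied only after the sampled units in each stratum have been numbered. For linear statistics the numbering is immaterial. We ask when it is immaterial for a sample quantile. The setting is one-stage stratified sampling from a superpopulation, with comparable weights, a fixed subsampling fraction common to all strata, a mild tail condition, and stratum densities that are positive and Lipschitz near the quantile. We prove that the variance estimator is consistent uniformly over numberings if and only if a normalized sum of cubed absolute correlations between replicates tends to zero. Every plan whose size is of the order of the sample size $n$ fails this condition. For bounded stratum sample sizes, we determine the worst-case error of every balanced plan up to a logarithmic factor. For two units per stratum, the best worst-case error of a balanced plan with at most $m$ replicates, $m\ge n$, has exact order $n/m+n^{-1/4}$, and an explicit plan attains it.

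*Key words and phrases.* Balanced half-samples, Bahadur representation, frame order, Hadamard matrix, list decoding, stratified samples.

## 1. Introduction

McCarthy's (1969) balanced half-samples method retains the "first" or the "second" unit of each stratum according to the entries of a Hadamard matrix. Like every form of balanced repeated replication (BRR), it needs a decision about which unit is first. Balance makes this decision irrelevant for linear statistics, so it is tempting to take the units in whatever order they are listed.

Krewski and Rao (1981) proved the consistency of BRR for smooth functions of means. Shao and Wu (1992) proved it for quantiles and general balanced plans, and Rao and Shao (1999) treated Fay's modification. These theories use the order of random selection, under which the labels within a stratum are exchangeable. For example, the proof of Lemma 3.4 of Shao and Wu uses the fact that all replicate quantiles have the same distribution. This can fail when the units are listed in frame order or by size.

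Rao and Shao (1996) and Valliant (1995) found inconsistencies caused by grouping units or strata, which destroys full balance. We know of no study of the effect of the numbering on a fully balanced plan.

This paper determines which balanced plans work for every numbering, and how many replicates this requires. The usual plans do not. For the median of uniform data, a normalized Hadamard plan with the smaller unit of each pair listed first estimates $13/2-4\sqrt2\approx0.843$ times the asymptotic variance (Example 5.1). The reason is that, with $m$ replicates, balance permits $O(m/n)$ badly unrepresentative ones, and each can contribute an amount of order $n/m$.

**Framework.** We consider a sequence of designs and suppress its index. Stratum $h=1,\dots,L$ has weight $W_h$, where $\sum W_h=1$, and supplies observations $y_{h1},\dots,y_{hn_h}$ with distribution function $H_h$. All observations are independent, and $n=\sum n_h\to\infty$. This is the unconditional law of the sample in the superpopulation model of Shao and Wu. Fix $0<p<1$ and put $w_h=W_h/n_h$,
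$$F=\sum_hW_hH_h,\qquad \hat F(x)=\sum_{h,i}w_hI(y_{hi}\le x),$$
$\theta=F^{-1}(p)$, $\hat\theta=\hat F^{-1}(p)$ and $f=F'(\theta)$. The asymptotic variance of $n^{1/2}(\hat\theta-\theta)$ is
$$v=\frac n{f^2}\sum_h\frac{W_h^2}{n_h}H_h(\theta)[1-H_h(\theta)].$$

Fix integers $1\le r<g$, suppose that $g$ divides every $n_h$, and put $\lambda=(g-r)/r$. A subsample $s$ retains the fraction $r/g$ of the labels $1,\dots,n_h$ in each stratum. This is proportional BRR. Half-samples have $n_h=g=2$ and $r=1$, and the plans of Gurney and Jewett (1975) have $n_h=g$ and $r=1$.

Let $\mathbf S$ be the set of all subsamples. A *plan* $\mathbf T$ is a list of $m$ subsamples, with repetitions allowed. It is *balanced* if every label and every pair of labels is retained with the same relative frequency as in $\mathbf S$. All plans below are balanced, and "av" denotes the average over $s\in\mathbf T$.

Let $e_{s,hi}=\lambda$ if $s$ retains label $(h,i)$, and $e_{s,hi}=-1$ otherwise. Then $\sum_ie_{s,hi}=0$ and $\operatorname{av}e_{s,hi}=0$. For any numbers $a_{hi}$ with stratum means $\bar a_h$,
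$$\operatorname{av}\Big(\sum_{h,i}e_{s,hi}a_{hi}\Big)^2=\lambda\sum_h\frac{n_h}{n_h-1}\sum_i(a_{hi}-\bar a_h)^2\le2\lambda\sum_{h,i}a_{hi}^2.\tag{1.1}$$

A *numbering* $\pi$ consists of one permutation $\pi_h$ for each stratum. It gives label $(h,i)$ to $y^\pi_{hi}=y_{h\pi_h(i)}$. Define
$$\hat F^s(x)=\sum_{h,i}w_h(1+e_{s,hi})I(y^\pi_{hi}\le x),\qquad\hat\theta^s=(\hat F^s)^{-1}(p),\qquad\Delta_s=\hat\theta^s-\hat\theta.$$
The two BRR variance estimators are
$$v_R=v_R(\mathbf T,\pi)=\frac n\lambda\operatorname{av}\Delta_s^2,\qquad\tilde v_R=v_R-\frac n\lambda(\operatorname{av}\Delta_s)^2.$$
We study the worst-case error
$$\mathcal E(\mathbf T)=\max_\pi|v_R(\mathbf T,\pi)-v|.$$

**Characteristics of a plan.** The correlation between two replicates is $\rho_{ss'}=(\lambda n)^{-1}\sum_{h,i}e_{s,hi}e_{s',hi}$, so that $\rho_{ss}=1$. Put
$$\rho(\mathbf T)=\frac nm\max_{s'\in\mathbf T}\sum_{s\in\mathbf T}|\rho_{ss'}|^3\ \ge\ \frac nm.\tag{1.2}$$
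For $a\in[-1,1]^n$ let $X_s(a)=n^{-1}\sum_{h,i}e_{s,hi}a_{hi}$, and define
$$N(u)=\max_{a\in[-1,1]^n}\#\{s\in\mathbf T:|X_s(a)|>u\}.$$
If the plan is viewed as a code, $N(u)$ is a list size in the sense of list decoding. Since $\sum_{h,i}|e_{s,hi}|<2n$, we have $N(u)=0$ for $u\ge2$. By (1.1),
$$N(u)\le2\lambda m/(nu^2).\tag{1.3}$$
Set
$$\kappa_-=\frac nm\sup_{u>0}u^3N(u),\qquad\kappa_+=\frac nm\int_0^2u^2N(u)\,du.$$
Both are bounded. They differ by at most a logarithmic factor, because
$$\kappa_-/3\le\kappa_+\le\int_0^2\min(2\lambda,\kappa_-/u)\,du\le C\kappa_-\log(2+1/\kappa_-).$$

**Results.** Under Conditions 1–3 below we prove the following.

1. $\mathcal E(\mathbf T)=o_p(1)$ if and only if $\rho(\mathbf T)\to0$ (Theorem 5.1).
2. If the $n_h$ are bounded, the order in probability of $\mathcal E(\mathbf T)$ lies between $\kappa_-+n^{-1/4}$ and $\kappa_++n^{-1/4}$ (Theorems 3.1 and 4.1).
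3. If $n_h=2$, the best order attainable with at most $m$ replicates, $m\ge n$, is $n/m+n^{-1/4}$ (Theorem 5.3). Thus order $n^{5/4}$ replicates are necessary and sufficient to keep the rate of complete enumeration under every numbering.

The term $n^{-1/4}$ is not caused by the numbering. It corresponds to the bootstrap rate of Hall and Martin (1988). Our optimality statements concern BRR only, since estimators of other kinds can converge faster [Cheung and Lee (2005)].

The following conditions are assumed throughout. The positive constants $b,b_0,b_1,b_2,B$ do not depend on $h$ or $n$.

**Condition 1.** $b_0^{-1}\le nw_h\le b_0$.

**Condition 2.** Each $H_h$ is differentiable at every point of $J=[\theta-b,\theta+b]$. On $J$, $b_1\le H_h'\le b_2$ and $|H_h'(x)-H_h'(x')|\le b_2|x-x'|$.

**Condition 3.** For some $B\ge b$,
$$\limsup F(\theta-B)<\frac p{1+\lambda},\qquad\limsup\,[1-F(\theta+B)]<\frac{1-p}{1+\lambda}.$$

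Condition 3 corresponds to (3.3) of Shao and Wu. Conditions 1 and 2 are stronger than their counterparts, and imply that $v$ is bounded away from $0$ and $\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\mathbf T$, $\pi$ or $s$. Inequalities are asserted for large $n$.

## 2. A Bahadur-type representation uniform in the numbering

For a function $Z$ on the line define
$$\|Z\|_*=n^{-1/2}\sup_x|Z(x)|+\sup_{|t|\le b}\frac{|Z(\theta+t)-Z(\theta)|}{n^{1/4}(1+n^{1/2}|t|)^{2/3}}.$$

**Lemma 2.1.** *Let $Y_j$ be at most $n$ independent variables with densities bounded by $C$ on $J$. Let $|a_j|\le C$ be constants, and let $\xi_j$ be independent symmetric signs, independent of the $Y_j$. If*
$$Z(x)=\sum_ja_j\xi_jI(Y_j\le x)\quad\text{or}\quad Z(x)=\sum_ja_j[I(Y_j\le x)-P(Y_j\le x)],$$
*then $E\|Z\|_*^8$ is bounded by a constant.*

**Proof.** Symmetrization reduces the second case to the first. Given the $Y_j$, the values of $Z$ are partial sums of independent symmetric terms. The inequalities of Doob and Khintchine give $E\sup|Z|^8\le Cn^4$. For $n^{-1}\le u\le b$ they also give
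$$E\sup_{|t|\le u}|Z(\theta+t)-Z(\theta)|^8\le CE\big(\#\{j:|Y_j-\theta|\le u\}\big)^4\le C(nu)^4.$$
Apply this with $u=\min(b,2^in^{-1/2})$, $i\ge0$. The eighth moment of the second term of $\|Z\|_*$ is then at most $C\sum_i2^{4i-16i/3}<\infty$. □

Write
$$D_s(x)=\hat F^s(x)-\hat F(x)=\sum_{h,i}w_he_{s,hi}I(y_{hi}^\pi\le x).$$
Let $S_h^2$ be the sample variance of the $I(y_{hi}\le\theta)$ in stratum $h$. By (1.1),
$$\hat v:=\frac n{\lambda f^2}\operatorname{av}D_s(\theta)^2=\frac n{f^2}\sum_h\frac{W_h^2}{n_h}S_h^2.$$
This quantity is bounded, does not depend on $\pi$, and has mean $v$. Since $\operatorname{Var}S_h^2\le C/n_h$,
$$\hat v=v+O_p(n^{-1/2}).\tag{2.1}$$

Put $t_s=\hat\theta^s-\theta$ and
$$z_s=n^{-1/2}+|t_s|+|D_s(\theta)|,\qquad R_s=[D_s(\hat\theta^s)-D_s(\theta)]\,I(|t_s|\le b).$$
Let $\Omega$ be the event that there are no ties in $J$, that $\hat F(\theta-B)<p/(1+\lambda)$, and that $1-\hat F(\theta+B)<(1-p)/(1+\lambda)$. Then $P(\Omega)\to1$. Each replicate weight is at most $1+\lambda$ times the original weight, so on $\Omega$ we have $|t_s|\le B$ for all $s$ and $\pi$.

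Let $Z=n(\hat F-F)$ and $\Omega_A=\Omega\cap\{\|Z\|_*\le A\}$. By Lemma 2.1, $\liminf_nP(\Omega_A)\to1$ as $A\to\infty$. It therefore suffices to prove $O_p$ bounds on $\Omega_A$ for each fixed $A$. In Sections 2 and 3, constants may depend on $A$.

**Theorem 2.1.** *There are constants $c_1,C_1,C$ such that on $\Omega_A$, for every numbering,*
$$\#\{s:z_s>u\}\le3N(c_1u)\quad\text{for all }u\ge C_1n^{-1/2},\tag{2.2}$$
$$|f\Delta_s+D_s(\theta)|\le|R_s|+C(z_s^2+n^{-1/4}z_s)\quad\text{for all }s.\tag{2.3}$$

**Proof.** For each $x$ we have $D_s(x)=b_0X_s(a)$ with a vector $a\in[0,1]^n$ that does not depend on $s$. Let $2An^{-1/2}/b_1\le u\le B$ and $u'=\min(u,b)\ge bu/B$.

If $t_s>u$, then $\hat F^s(\theta+u')<p$, and so $D_s(\theta+u')<-b_1u'/2$. If $t_s<-u$, then $D_s(\theta-u')\ge b_1u'/2$. Hence $\#\{s:|t_s|>u\}\le2N(cu)$, and this bound is trivial for $u>B$. Also $\#\{s:|D_s(\theta)|>u\}\le N(u/b_0)$. This proves (2.2).

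On $\Omega_A$ we have $|\hat\theta-\theta|\le Cn^{-1/2}$, so $|\Delta_s|\le Cz_s$. If $|t_s|>b$, then $z_s\le z_s^2/b$ and (2.3) follows. Otherwise, since there are no ties in $J$,
$$O(n^{-1})=\hat F^s(\hat\theta^s)-\hat F(\hat\theta)=F(\hat\theta^s)-F(\hat\theta)+n^{-1}[Z(\hat\theta^s)-Z(\hat\theta)]+D_s(\theta)+R_s.$$
The increment of $F$ is $f\Delta_s+O(z_s^2)$ by Condition 2. The term involving $Z$ is $O(n^{-1/4}z_s)$ because $\|Z\|_*\le A$. □

Let $\mathcal Z$ be the nonrandom set of all vectors in $[n^{-1/2},\infty)^m$ that satisfy (2.2). Put $\kappa=\kappa_++n^{-1/2}$.

**Lemma 2.2.** *For each fixed exponent $\gamma$ in the stated range, uniformly over $z\in\mathcal Z$,*
$$\operatorname{av}z_s^\gamma\le Cn^{-\gamma/2}\quad(0<\gamma<2),\qquad n\operatorname{av}z_s^{2+\gamma}\le C\kappa^\gamma\quad(0<\gamma\le1).$$

**Proof.** For $d>0$,
$$\operatorname{av}z_s^d\le(C_1n^{-1/2})^d+\frac{3d}m\int_{C_1n^{-1/2}}^\infty u^{d-1}N(c_1u)\,du.$$
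For $d<2$ use (1.3). For $d=2+\gamma$ use (1.3) when $u\le\kappa$, and use $u^{1+\gamma}\le\kappa^{\gamma-1}u^2$ when $u>\kappa$. □

## 3. Upper bounds for the worst-case error

**Theorem 3.1.** *Assume Conditions 1–3 and let $\mathbf T$ be balanced.*

(i) *$\mathcal E(\mathbf T)=O_p(\kappa^{1/4})$ and $\max_\pi|v_R-\tilde v_R|=O_p(n^{-1/4})$.*

(ii) *If $\max_hn_h$ is bounded, then $\mathcal E(\mathbf T)=O_p(\kappa_++n^{-1/4})$.*

**Remarks.**

1. By the second assertion of (i), the consistency, inconsistency and upper-bound results of this paper also hold for $\tilde v_R$.
2. Sections 2 and 3 do not use the lower bound in Condition 1. They use $H_h'\ge b_1$ only through $F'\ge b_1$.

We need two estimates of $R_s$. The first applies (1.1) on a grid.

**Lemma 3.1.** *There are $U_s\ge0$ with $\max_\pi\operatorname{av}U_s^2=O_p(n^{-1})$ such that, on $\Omega_A$,*
$$|R_s|\le C(z_s^{5/4}+n^{-1/4}z_s)+z_s^{1/4}U_s.$$

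**Proof.** Let $u_j=bj^{-4}$ and
$$U_s^2=\sum_{j\ge1}\sum_\pm u_j^{-1/2}[D_s(\theta\pm u_j)-D_s(\theta)]^2.$$
By (1.1),
$$\operatorname{av}U_s^2\le Cn^{-2}\sum_ju_j^{-1/2}\#\{(h,i):|y_{hi}-\theta|\le u_j\}.$$
The right side is free of $\pi$, and its expectation is at most $Cn^{-1}\sum_ju_j^{1/2}\le C/n$.

Suppose that $u_{j+1}<t_s\le u_j$. Since $|e_{s,hi}|\le g$ and $u_j-u_{j+1}\le Cu_{j+1}^{5/4}$,
$$|D_s(\theta+t_s)-D_s(\theta+u_{j+1})|\le g[\hat F(\theta+t_s)-\hat F(\theta+u_{j+1})]\le C(z_s^{5/4}+n^{-1/4}z_s).$$
Also $|D_s(\theta+u_{j+1})-D_s(\theta)|\le z_s^{1/4}U_s$. Negative $t_s$ are treated in the same way. □

The second estimate uses the fact that a numbering cannot change which strata have an observation near $\theta$. These strata form a sparse random set. We exploit this by symmetrization and contraction, as Rudelson and Vershynin (2007) did for the cut norm of a random submatrix.

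**Lemma 3.2.** *If $\max_hn_h\le n^*$ for a constant $n^*$, then*
$$E\Big[I_{\Omega_A}\max_\pi n\operatorname{av}z_s|R_s|\Big]\le C(\kappa_++n^{-1/4}).$$

**Proof.** Let $\mathcal C$ be the nonrandom set of pairs $(\sigma,\tau)\in\mathbb R^m\times\mathbb R^m$ with $(|\sigma_s|)_s\in\mathcal Z$ and $|\tau_s|\le\min(b,|\sigma_s|)$. For such a pair put
$$\chi_s(x)=I(x\le\theta+\tau_s)-I(x\le\theta),\qquad\varphi_{hi}(x)=\operatorname{av}\sigma_se_{s,hi}\chi_s(x).$$
Given $\pi$, choose $\sigma_s=\pm z_s$ so that $\sigma_sR_s\ge0$, and let $\tau_s=t_sI(|t_s|\le b)$. On $\Omega_A$ this pair belongs to $\mathcal C$, and
$$n\operatorname{av}z_s|R_s|=n\sum_{h,i}w_h\varphi_{hi}(y^\pi_{hi})\le b_0\sum_{i,j\le n^*}\sup_{\mathcal C}\sum_h|\varphi_{hi}(y_{hj})|.$$
The last sum runs over strata with $n_h\ge\max(i,j)$. The right side is free of $\pi$.

Fix $i$ and $j$. The $y_{hj}$ are independent over $h$. Let $\xi_h$ be independent symmetric signs. Symmetrization and the contraction principle for $x\mapsto|x|$ [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12] give
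$$E\sup_{\mathcal C}\sum_h|\varphi_{hi}(y_{hj})|\le\sup_{\mathcal C}\sum_hE|\varphi_{hi}(y_{hj})|+4E\sup_{\mathcal C}\Big|\sum_h\xi_h\varphi_{hi}(y_{hj})\Big|.\tag{3.1}$$

*The first term.* Let $\sigma_1^*\ge\dots\ge\sigma_m^*$ be the ordered values of $|\sigma_s|$. Let $\nu_l=\sup\{u>0:N(u)\ge l\}$, with $\sup\emptyset=0$. For any $a\in[-1,1]^n$, the $l$th largest of the $|X_s(a)|$ is at most $\nu_l$. Moreover, $(n/m)\sum_l\nu_l^3=3\kappa_+$.

For fixed $x$, let $a^x$ equal $\operatorname{sgn}\varphi_{hi}(x)$ at the labels $(h,i)$ under consideration and $0$ elsewhere. Since $|\chi_s(x)|\le I(|\sigma_s|\ge|x-\theta|)$, the rearrangement inequality yields
$$\sum_h|\varphi_{hi}(x)|=n\operatorname{av}\sigma_s\chi_s(x)X_s(a^x)\le\frac nm\sum_l\sigma_l^*I(\sigma_l^*\ge|x-\theta|)\,\nu_l.$$
Integrate over $J$ and use $H_h'\le b_2$. By Lemma 2.2, the first term of (3.1) is at most
$$2b_2\sup_{\mathcal C}\frac nm\sum_l(\sigma_l^*)^2\nu_l\le C\sup_{\mathcal C}\frac nm\sum_l[(\sigma_l^*)^3+\nu_l^3]\le C\kappa.$$

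*The second term.* Let $Z_s(x)=\sum_h\xi_he_{s,hi}I(y_{hj}\le x)$. Since $|\sigma_s|\ge\max(n^{-1/2},|\tau_s|)$,
$$\Big|\sum_h\xi_h\varphi_{hi}(y_{hj})\Big|=\big|\operatorname{av}\sigma_s[Z_s(\theta+\tau_s)-Z_s(\theta)]\big|\le Cn^{-1/4}\operatorname{av}\big[(n^{1/2}|\sigma_s|)^{5/3}\|Z_s\|_*\big].$$
Apply Hölder's inequality with exponents $8/7$ and $8$, and then Lemma 2.2 with $\gamma=40/21$. Uniformly on $\mathcal C$, the right side is at most $Cn^{-1/4}(\operatorname{av}\|Z_s\|_*^8)^{1/8}$. Its expectation is $O(n^{-1/4})$ by Lemma 2.1. □

**Proof of Theorem 3.1.** Work on $\Omega_A$. Multiplying (2.3) by $|f\Delta_s-D_s(\theta)|\le Cz_s$ and using Lemma 2.2 gives
$$|v_R-\hat v|\le Cn\operatorname{av}z_s|R_s|+C\kappa+Cn^{3/4}\operatorname{av}z_s^2.\tag{3.2}$$
By the definition of $z_s$,
$$n\operatorname{av}z_s^2\le C(1+v_R+\hat v)\le C(1+|v_R-\hat v|).$$
Hence any term $Cn^{3/4}\operatorname{av}z_s^2$ on the right of (3.2) can be absorbed into the left side at a cost of $O(n^{-1/4})$. Part (ii) now follows from Lemma 3.2 and (2.1).

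For (i), Lemma 3.1 gives
$$n\operatorname{av}z_s|R_s|\le Cn\operatorname{av}z_s^{9/4}+(n\operatorname{av}z_s^{5/2})^{1/2}(n\operatorname{av}U_s^2)^{1/2}+Cn^{3/4}\operatorname{av}z_s^2.$$
The first two terms are $O_p(\kappa^{1/4})$ uniformly in $\pi$, and the third is absorbed. Since $n^{-1/2}\le\kappa\le C$, the first assertion follows.

Finally, $\operatorname{av}D_s(\theta)=0$ and $z_s\le C$. By (2.3) and Lemmas 3.1 and 2.2, uniformly in $\pi$,
$$f|\operatorname{av}\Delta_s|\le C\operatorname{av}(z_s^{5/4}+n^{-1/4}z_s)+(\operatorname{av}z_s^{1/2})^{1/2}(\operatorname{av}U_s^2)^{1/2}=O_p(n^{-5/8}).$$
This proves the second assertion. □

## 4. Lower bounds for the worst-case error

We write $a_n=O_p(\mathcal E)$ when $\lim_{\delta\downarrow0}\limsup_nP(\mathcal E\le\delta a_n)=0$.

**Theorem 4.1.** *Assume Conditions 1–3 and let $\mathbf T$ be balanced. Then*
$$\rho(\mathbf T)+n^{-1/4}=O_p(\mathcal E(\mathbf T)).$$
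*If $\max_hn_h$ is bounded, then also $\kappa_-=O_p(\mathcal E(\mathbf T))$.*

The bound holds for every population satisfying the conditions. Only the numbering is chosen unfavourably.

Partition the labels of each stratum into *blocks* of size at most a constant $n^*$. A random numbering is *blockwise* if it permutes observations only within blocks and the renumbered blocks are independent. We first compute the effect of such a numbering.

**Proposition 4.1.** *Suppose that under a blockwise numbering*
$$E\hat F^s=F_s:=F+x_sG,\qquad x_s=X_s(a),$$
*where $a\in[-1,1]^n$ is nonrandom, and $|G|$ and the Lipschitz constant of $G$ are bounded on $J$. Suppose also that, for all $s$, $F_s'\ge c$ almost everywhere on $J$ and $F_s(\theta+\mu_s)=p$ for some $|\mu_s|\le b-c$. Then, with $\eta=G(\theta)$,*
$$v_R=v+\frac n{\lambda f^2}\operatorname{av}(f^2\mu_s^2-\eta^2x_s^2)+O_p(n^{-1/4}),\tag{4.1}$$
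*and $|f^2\mu_s^2-\eta^2x_s^2|\le C|x_s|^3$.*

**Proof.** Clearly $|\mu_s|\le C|x_s|$. The function $\psi_s(t)=F_s(\theta+t)-F_s(\theta)-ft$ satisfies $|\psi_s'(t)|\le C(|t|+|x_s|)$ almost everywhere on $[-b,b]$. Hence
$$f\mu_s+\eta x_s=-\psi_s(\mu_s)=O(x_s^2),\tag{4.2}$$
which gives the last assertion.

Let $Z^s=n(\hat F^s-F_s)$, $M_s=1+\|Z\|_*+\|Z^s\|_*$ and $\zeta_s=n^{-1/2}+|x_s|$. Each renumbered observation has density at most $n^*b_2$ on $J$. Split the labels into $n^*$ classes, each meeting every block at most once. Lemma 2.1, applied to each class, gives $EM_s^8\le C$.

Work on $\Omega$, and suppose first that $M_s\le c'n^{1/2}$ for a small constant $c'$. Then $\hat\theta^s$ and $\hat\theta$ lie in $J$, and
$$|t_s-\mu_s|+|\hat\theta-\theta|+|D_s(\theta)-\eta x_s|\le CM_sn^{-1/2}.\tag{4.3}$$
Expanding $\hat F^s(\hat\theta^s)-\hat F(\hat\theta)=O(n^{-1})$ about $\theta$ gives
$$f\Delta_s+D_s(\theta)=-\psi_s(t_s)-\frac{Z^s(\hat\theta^s)-Z^s(\theta)}n+\frac{Z(\hat\theta)-Z(\theta)}n+O(M_s^2/n).$$
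By (4.3), $|t_s|\le CM_s\zeta_s$ and $|\psi_s(t_s)-\psi_s(\mu_s)|\le CM_s^2n^{-1/2}\zeta_s$. The two fractions are $O(M_s^2n^{-1/4}\zeta_s)$. Thus
$$f\Delta_s+D_s(\theta)=f\mu_s+\eta x_s+O(M_s^2n^{-1/4}\zeta_s).\tag{4.4}$$
Also $f\Delta_s-D_s(\theta)=f\mu_s-\eta x_s+O(M_sn^{-1/2})$. Multiplying these and using (4.2), we obtain
$$|f^2\Delta_s^2-D_s(\theta)^2-(f^2\mu_s^2-\eta^2x_s^2)|\le CM_s^3n^{-1/4}\zeta_s^2.$$

This inequality also holds when $M_s>c'n^{1/2}$, because its left side is bounded on $\Omega$. The $\zeta_s$ are nonrandom, and $n\operatorname{av}\zeta_s^2\le C$ by (1.1). Averaging over $s$, taking expectations and using (2.1) proves (4.1). □

The order of selection is the case of singleton blocks and $G=0$. Thus every balanced plan is consistent if the units are numbered at random. We now construct numberings for which all terms of the average in (4.1) have the same sign.

**Lemma 4.1.** *Let $a\in[-1,1]^n$ sum to zero on each block. There are blockwise numberings $\pi_+$ and $\pi_-$ such that*
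$$\pm[v_R(\mathbf T,\pi_\pm)-v]\ge cn\operatorname{av}|X_s(a)|^3-O_p(n^{-1/4}).$$

**Proof.** Choose a constant $\gamma\ne0$ of either sign, with $|\gamma|$ small. Then choose a constant $\eta$, with $0<\eta\le|\gamma|b$, that is small relative to $|\gamma|$. Define
$$G(\theta+t)=\eta+\gamma|t|\quad(|t|\le b/2),\qquad G(\theta+t)=0\quad(|t|\ge b),$$
and interpolate linearly. Then $|G'|\le3|\gamma|$. For a block in stratum $h$ put
$$\ell(y)=1+\sum_{i\in\text{block}}\frac{a_{hi}G'(y_i)}{nw_hH_h'(y_i)},$$
where a summand is zero if $y_i\notin J$. For small $|\gamma|$ each summand is at most $1/n^*$ in absolute value, so $\ell\ge0$.

Since $a$ sums to zero on the block, the average of $\ell$ over all orderings of its arguments is $1$. Independently in each block, choose an ordering of the observations with probability proportional to $\ell$. The reordered block then has density $\ell$ with respect to the product of copies of $H_h$. As $\int G'=0$, the distribution function of $y_{hi}^\pi$ is $H_h+a_{hi}G/(nw_h)$. Hence $E\hat F^s=F+x_sG$.

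Since $|x_s|\le2$, we have $b_1/2\le F_s'\le2b_2$ almost everywhere on $J$. The root $\mu_s$ therefore exists, has sign opposite to $x_s$, and satisfies
$$\eta|x_s|/(2b_2)\le|\mu_s|\le2\eta|x_s|/b_1\le b/2.$$
So Proposition 4.1 applies. The equation $F_s(\theta+\mu_s)=p$ gives
$$\big|\,f|\mu_s|-\eta|x_s|-\gamma|x_s||\mu_s|\,\big|\le b_2\mu_s^2/2\le|\gamma||x_s||\mu_s|/2,$$
where the last step uses the choice of $\eta$. Thus $\operatorname{sgn}(\gamma)(f|\mu_s|-\eta|x_s|)\ge cx_s^2$. Multiply by $f|\mu_s|+\eta|x_s|$ and use (4.1). □

**Remark 4.1.** When $n_h=2$, these numberings arise from a frame order fixed before sampling. In this case $\ell=1+\gamma_h(y_1)-\gamma_h(y_2)$ for a function with $|\gamma_h|\le1/2$. Independently place each population unit with value $y$ in the front part of its stratum's list with probability $1/2+\gamma_h(y)$, and otherwise in the back part. Shuffle each part. A unit with value $y_1$ then precedes one with value $y_2$ with probability $\ell(y_1,y_2)/2$, as required.

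The next lemma uses the perturbation method for lower bounds on fluctuations; see Chatterjee (2019).

**Lemma 4.2.** *$n^{-1/4}=O_p(\mathcal E(\mathbf T))$.*

**Proof.** The average of $v_R(\mathbf T,\pi)$ over all $\pi$ is the complete-enumeration estimator $V=v_R(\mathbf S,\mathrm{id})$. Hence $\mathcal E(\mathbf T)\ge|V-v|$. In the rest of the proof the plan is $\mathbf S$ and the numbering is the identity. By Proposition 4.1, $V=O_p(1)$.

Fix $\varepsilon>0$. We claim that there are $A,c_*>0$ such that, with probability at least $1-\varepsilon$,
$$V^*:=\frac n\lambda\operatorname{av}\Delta_s^2\,I\big(|t_s|\le u,\ |\hat\theta-\theta|\le u\big)\ge c_*,\qquad u=An^{-1/2}.\tag{4.5}$$
Given the data, let $s$ be uniform on $\mathbf S$. Then $n^{1/2}D_s(\theta)$ has second moment $\lambda f^2\hat v$. Its fourth moment is bounded, by independence across strata and Hoeffding's (1963, Theorem 4) comparison with sampling with replacement.

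By (2.1) and the Paley–Zygmund inequality, with probability tending to $1$, a fraction at least $c_2>0$ of the subsamples have $n^{1/2}|D_s(\theta)|\ge c_2$. By Markov's inequality, for a large constant $A'$ and with probability at least $1-\varepsilon/2$, a fraction at most $c_2/2$ have $M_s>A'$. Now (4.3) and (4.4), with $G=0$, give (4.5).

Let $\omega(x)=x-\theta$ for $|x-\theta|\le u$, let $\omega(x)=0$ for $|x-\theta|\ge b$, and interpolate linearly. Put $l=\lceil1/\varepsilon\rceil$ and $\delta=\delta_0n^{-1/4}$. For $j=1,\dots,l$, let $V_j$ be the value of $V$ after the increasing map $x\mapsto x+j\delta\omega(x)$ has been applied to all observations. Quantiles are equivariant under this map, so
$$V_j=\frac n\lambda\operatorname{av}\Delta_s^2(1+j\delta\omega_s)^2.$$
Here $\omega_s\in[-2u/b,1]$ is a chord slope of $\omega$, and it equals $1$ for the terms counted in $V^*$. Therefore
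$$V_{j+1}-V_j\ge2\delta V^*-4\delta uV/b.$$
With probability at least $1-2\varepsilon$, all these differences are at least $c_*\delta$. It follows that
$$\sum_{j=1}^lP(|V_j-v|\le c_*\delta/3)\le1+2l\varepsilon.\tag{4.6}$$

By Condition 2, the density ratio of a transformed observation to an original one is $1+O(l\delta)$ on $|x-\theta|\le2u$, and $1+O(l\delta u)$ elsewhere. Their squared Hellinger distance is at most $Cl^2\delta^2u=Cl^2\delta_0^2A/n$. The total variation distance between the two whole samples is thus at most $Cl\delta_0A^{1/2}$, which is below $\varepsilon$ for small $\delta_0$. With (4.6), this gives $P(|V-v|\le c_*\delta_0n^{-1/4}/3)\le4\varepsilon$. □

**Proof of Theorem 4.1.** Let $s'$ attain the maximum in (1.2). Partition each stratum into blocks of $g$ labels, exactly $r$ of which are retained by $s'$. The vector $a_{hi}=e_{s',hi}/g$ sums to zero on each block, and $X_s(a)=\lambda\rho_{ss'}/g$. Lemma 4.1 gives
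$$\pm[v_R(\mathbf T,\pi_\pm)-v]\ge c\rho(\mathbf T)-O_p(n^{-1/4}).\tag{4.7}$$
Together with Lemma 4.2, this proves the first assertion.

If the $n_h$ are bounded, take the strata as blocks. By the definition of $\kappa_-$, some $a\in[-1,1]^n$ has $n\operatorname{av}|X_s(a)|^3\ge\kappa_-/2$. Replacing $a_{hi}$ by $(a_{hi}-\bar a_h)/2$ halves every $X_s(a)$ and makes the block sums vanish. Apply Lemmas 4.1 and 4.2 again. □

## 5. Consistency and the choice of plan

### 5.1. A necessary and sufficient condition

**Theorem 5.1.** *Under Conditions 1–3, a sequence of balanced plans satisfies $\mathcal E(\mathbf T)=o_p(1)$ if and only if $\rho(\mathbf T)\to0$.*

**Proof.** Necessity follows from (4.7). For sufficiency, suppose that $|X_s(a)|>u$ on a set $Q$ of $k$ replicates. With suitable signs, the Cauchy–Schwarz and Hölder inequalities give
$$k^2u^2\le\frac1n\Big\|\sum_{s\in Q}\pm e_s\Big\|_2^2\le\lambda\sum_{s,s'\in Q}|\rho_{ss'}|\le\lambda k^{5/3}\Big(\frac{m\rho(\mathbf T)}n\Big)^{1/3}.$$
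Hence $N(u)\le\lambda^3m\rho(\mathbf T)/(nu^6)$. With (1.3), this yields
$$\kappa_+\le\int_0^2\min\{2\lambda,\lambda^3\rho(\mathbf T)u^{-4}\}\,du\le C\rho(\mathbf T)^{1/4}.$$
Apply Theorem 3.1(i). □

From (1.2), (4.7) and Remark 4.1 we obtain the following.

**Corollary 5.1.** *Under Conditions 1–3, every sequence of balanced plans with $m=O(n)$ admits numberings $\pi_\pm$ and a constant $c>0$ such that*
$$P\{v_R(\mathbf T,\pi_+)\ge v+c\}\to1,\qquad P\{v_R(\mathbf T,\pi_-)\le v-c\}\to1.$$
*If $n_h=2$, each of these numberings can be taken to be a frame order fixed before sampling.*

In the half-sample case, write $\epsilon_{sh}=e_{s,h1}=-e_{s,h2}\in\{-1,1\}$. Balance means that the columns of $(\epsilon_{sh})$ are orthogonal and sum to zero.

**Example 5.1 (Sorted pairs).** Let $n_h=2$, $W_h=1/L$, $H_h=F$ and $p=1/2$. Use $L$ nonconstant columns of a Hadamard matrix of order $m$ whose first row and column consist of ones, with $m/L\to1$. List the smaller observation of each pair first.

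This numbering is blockwise, with $G=F(1-F)$ and $x_s=L^{-1}\sum_h\epsilon_{sh}$. The first row has $x_1=1$, and the other rows have $\sum_{s\ne1}x_s^2=m/L-1\to0$. So only the first row contributes to the limit in (4.1). Whenever Proposition 4.1 applies,
$$\frac{v_R}v\to_p\frac12+8f^2\big[F^{-1}(1-2^{-1/2})-\theta\big]^2.$$
It applies to the uniform law on $[0,1]$ with $b=0.4$, and the limit is $13/2-4\sqrt2\approx0.843$. It applies to the standard exponential law with $b=0.5$, and the limit is $[1+(\log2)^2]/2\approx0.740$.

### 5.2. Plans that are consistent for every numbering

Rao and Shao (1996) repaired grouped half-samples by repeating the grouping at random. A similar repetition protects against all numberings at once, including those chosen after the plan is known.

**Theorem 5.2.** *Let $\mathbf T$ consist of $K$ copies of a balanced plan, with the labels in each stratum and each copy permuted uniformly and independently. With probability tending to $1$,*
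$$\rho(\mathbf T)\le2/K+C(n^{-1}\log m)^{1/2}.$$
*Under Conditions 1–3, if $K\to\infty$ and $\log m=o(n)$, every sequence of realizations satisfying this bound has $\mathcal E(\mathbf T)=o_p(1)$.*

**Proof.** Fix $s'$. By (1.1), the sum of $\rho_{ss'}^2$ over any one copy is at most $2m/(Kn)$. In particular, $m\ge n/2\to\infty$. The copy containing $s'$ contributes at most $2/K$ to (1.2). The other copies contribute at most twice the largest $|\rho_{ss'}|$ between different copies.

Replicates from different copies are independent and uniform on $\mathbf S$. Hoeffding's inequality for sampling without replacement gives $P(|\rho_{ss'}|>u)\le2e^{-cnu^2}$ for such a pair. A union bound and Theorem 5.1 complete the proof. □

Thus, whenever a balanced plan of size $O(n)$ exists, the necessary condition $m/n\to\infty$ cannot be improved: the ratio may diverge arbitrarily slowly.

### 5.3. Optimal half-sample plans

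Let $n_h=2$, so that $n=2L$. Let $q$ be the power of $2$ with $L<q\le2L$. Choose distinct nonzero elements $u_1,\dots,u_L$ of the field $\mathbb F_q$, and a set $\Gamma\subset\mathbb F_q$ of size $K$. Define a plan $\mathbf T_K$ with $m=Kq$ replicates by
$$\epsilon_{(\alpha,\beta),h}=(-1)^{\operatorname{Tr}(\alpha u_h+\beta u_h^3)},\qquad\alpha\in\mathbb F_q,\ \beta\in\Gamma,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The rows come from the classical dual of the double-error-correcting BCH code. Summing over $\alpha$ shows that the plan is balanced.

**Theorem 5.3.** *Assume Conditions 1–3 with $n_h=2$, and let $m^*\ge n$.*

(i) *Every balanced plan with at most $m^*$ replicates satisfies*
$$n/m^*+n^{-1/4}=O_p(\mathcal E(\mathbf T)).$$

(ii) *The plan $\mathbf T_K$ with $K=\min(\lfloor m^*/q\rfloor,q)$ has at most $m^*$ replicates and satisfies*
$$\mathcal E(\mathbf T_K)=O_p(n/m^*+n^{-1/4}).$$

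**Proof.** Part (i) follows from Theorem 4.1 and (1.2).

For (ii), extend each row to a vector $\bar\epsilon_s\in\{-1,1\}^q$ by evaluating its formula at all elements of $\mathbb F_q$. Weil's bound states that $|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}P(x)}|\le(d-1)q^{1/2}$ for a polynomial $P$ of odd degree $d$ [Lidl and Niederreiter (1997), Theorem 5.38]. Distinct extended rows therefore have inner product at most $2q^{1/2}$ in absolute value.

We now use the argument behind the Johnson (1962) bound. Suppose that $|X_s(a)|>u$ on a set $Q$ of $k$ replicates. Since $X_s(a)=L^{-1}\sum_h\epsilon_{sh}(a_{h1}-a_{h2})/2$, the Cauchy–Schwarz inequality gives, with suitable signs,
$$k^2u^2L\le\Big\|\sum_{s\in Q}\pm\bar\epsilon_s\Big\|_2^2\le kq+2k^2q^{1/2}.$$
For $u\ge u_*:=2q^{1/4}L^{-1/2}$ it follows that $N(u)\le2q/(Lu^2)\le4/u^2$. Using (1.3) for $u<u_*$, we obtain
$$\kappa_+\le2u_*+8n/m=O(n^{-1/4}+n/m).$$
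Finally, $m\ge\min(m^*/2,q^2)$. Theorem 3.1(ii) completes the proof. □

## References

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* **47** 2140–2171.

Cheung, K. Y. and Lee, S. M. S. (2005). Variance estimation for sample quantiles using the $m$ out of $n$ bootstrap. *Ann. Inst. Statist. Math.* **57** 279–290.

Gurney, M. and Jewett, R. S. (1975). Constructing orthogonal replications for variance estimation. *J. Amer. Statist. Assoc.* **70** 819–821.

Hall, P. and Martin, M. A. (1988). Exact convergence rate of bootstrap quantile variance estimator. *Probab. Theory Related Fields* **80** 261–268.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Johnson, S. M. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* **8** 203–207.

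Krewski, D. and Rao, J. N. K. (1981). Inference from stratified samples: Properties of the linearization, jackknife and balanced repeated replication methods. *Ann. Statist.* **9** 1010–1019.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Lidl, R. and Niederreiter, H. (1997). *Finite Fields*, 2nd ed. Cambridge Univ. Press.

McCarthy, P. J. (1969). Pseudoreplication: Half-samples. *Rev. Internat. Statist. Inst.* **37** 239–264.

Rao, J. N. K. and Shao, J. (1996). On balanced half-sample variance estimation in stratified random sampling. *J. Amer. Statist. Assoc.* **91** 343–348.

Rao, J. N. K. and Shao, J. (1999). Modified balanced repeated replication for complex survey data. *Biometrika* **86** 403–415.

Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* **54**, Article 21.

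Shao, J. and Wu, C. F. J. (1992). Asymptotic properties of the balanced repeated replication method for sample quantiles. *Ann. Statist.* **20** 1571–1593.

Valliant, R. (1995). Limitations of balanced half sampling. Research paper, U.S. Bureau of Labor Statistics.
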